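\documentclass{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\sP}{\mathcal{P}}
\newcommand{\sT}{\mathcal{T}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\PP}{\mathrm{PP}}
\newcommand{\Rlab}{R^{\mathrm{lab}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}

\title{Heterogeneous PMODE: Sharp Rates, and When the Labels Are Free}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal $L^1$ rate for estimating a heterogeneous mixture, given the rates of its components and their overlap. Suppose the hardest component can be estimated at rate $n^{-1/q}$, the others at rate $n^{-1/s}$, and the mixture has bounded R\'enyi divergence of order $\alpha$ from the hardest component, with $\alpha=1$ standing for no assumption. A partitioned mixture of density estimators (PMODE) then attains $\tO(n^{-1/Q})$, where
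\[
Q=q+\max\Bigl\{\frac{2}{\alpha+1},\;2-\frac qs\Bigr\},
\]
and we prove a matching lower bound for every $q$, $s$ and $\alpha$. The exponent is always smaller than the previous general value $q+2$. When the likelihood ratio is bounded and $q\ge 2s$ it equals $q$, the exponent available when all component labels are observed.
\end{abstract}

\section{Introduction}

Estimating a mixture from labeled data is no harder than estimating its components: one sorts the observations by label and runs a suitable estimator on each group. A basic question in mixture modeling is how much accuracy is lost when the labels are hidden. An answer that assumes nothing about the components except their rates of convergence lets any result on a single family be carried over to mixtures.

\citet{abm18} gave such an answer by searching over partitions of the data. \citet{pmode} developed this idea into the Partitioned Mixture Of Density Estimators (PMODE) and extended the guarantee to \emph{heterogeneous} mixtures, whose components come from different families. If the slowest available family has $L^1$ rate $n^{-1/q}$, the resulting rate is $\tO(n^{-1/(q+2)})$. This bound allows heterogeneity but gains nothing from it. One difficult component together with a Gaussian is charged as much as two difficult components.

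We show that the true price of the missing labels is set by two effects. The first is \emph{masking}: the region that is informative about the hardest component may be covered by much denser components. The second is \emph{cancellation}: another component may carry the same pattern with the opposite sign. Masking is limited by overlap, and adds $2/(\alpha+1)$ to the exponent. Cancellation requires a second family rich enough to imitate the first, and adds $2-q/s$. The two costs do not accumulate. Only the larger is paid, and no estimator can pay less in general.

The optimal rate is attained by a PMODE estimator that applies the given component estimators to a partition of the whole sample. Its partition rule uses no knowledge of the families, their rates or their overlap. Our results are statistical: the rule comes from a minimax argument, and we do not give an efficient way to compute it.

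\section{Background and Theoretical Method}

An \emph{estimator} is a measurable map from finite, possibly empty, sequences in $\R^d$ to probability densities on $\R^d$. We say that $V$ has \emph{exponent} $q\ge1$ on a family $\sP$ if, for some constant $A$,
\begin{equation}\label{eqn:rate}
\E\|V(X_1,\dots,X_m)-f\|_1\le A\log^A(m+3)\,(m+1)^{-1/q}
\end{equation}
whenever $m\ge0$ and the $X_t$ are i.i.d.\ from $f\in\sP$. Faster rates are assigned exponent $1$. We write $[k]=\{1,\dots,k\}$, use $\Delta^k$ for the set of probability vectors of length $k$, and let $\tO$ hide powers of $\log n$.

Fix estimators $V_1,\dots,V_r$, a number of components $k\ge2$, and nonempty sets $I_1,\dots,I_k\subseteq[r]$ listing the estimators permitted for each component. Put $\Gamma=I_1\times\dots\times I_k$. The data $\sX_n=(X_1,\dots,X_n)$ are i.i.d.\ from $p=\sum_jw_jp_j$, where $w\in\Delta^k$. A choice of estimators $\gamma\in\Gamma$ and of labels $y\in[k]^n$ defines the density
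\[
\psi(\sX_n;\gamma,y)=\sum_{j=1}^k\frac{|\{t:y_t=j\}|}{n}\;V_{\gamma_j}\bigl((X_t)_{t:\,y_t=j}\bigr).
\]
A \emph{partition rule} chooses $(\gamma,y)$ from the data, possibly at random. We write $\hat p=\psi(\sX_n;\gamma,y)$ for the resulting PMODE estimator. Algorithm~\ref{alg:post} gives the rule associated with a prior. We bound its average risk under every finitely supported prior, and deduce that some rule, independent of any prior, obeys the same bound at every target.

\begin{algorithm}[hbt]
\caption{PMODE with a posterior partition}\label{alg:post}
\begin{algorithmic}[1]
\Require Data $\sX_n$, estimators $V_1,\dots,V_r$, a finitely supported prior on $(\gamma,w,p_1,\dots,p_k)$
\State Draw $(\gamma',w',p_1',\dots,p_k')$ from the posterior given $\sX_n$
\State Draw labels $Y_1',\dots,Y_n'$ independently, with $P(Y_t'=j)\propto w_j'p_j'(X_t)$
\State \Return $\psi(\sX_n;\gamma',Y')$
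\end{algorithmic}
\end{algorithm}

We say that component $i$ has \emph{overlap of order $\alpha\in[1,\infty]$} with constant $K\ge1$ if
\begin{equation}\label{eqn:overlap}
\int_{\{p>0\}} p^\alpha p_i^{1-\alpha}\le K^\alpha\quad(\alpha<\infty),
\qquad\qquad p\le Kp_i\ \text{ a.e.}\quad(\alpha=\infty).
\end{equation}
For $\alpha=1$ this reads $\int p\le K$ and always holds. For $\alpha>1$ it bounds the R\'enyi divergence of $p$ from $p_i$. On $[0,1]^d$, for example, it holds if $p_i$ is bounded away from zero and the other components lie in $L^\alpha$. It places no lower bound on the weights.

\subsection{Related Work}

The result we improve is Theorem~2.1 of \citet{pmode}. It states that if $V_l$ has $L^1$ rate $\tO(n^{-1/q_l})$ on $\sP_l$ for each $l\in[r]$, then a mixture of outputs of the $V_l$ estimates $p$ at rate $\tO(n^{-1/(2+\max_lq_l)})$. The homogeneous case is due to \citet{abm18}, who asked whether their overhead, of order $\eps^{-2}$ in the sample size, is necessary. We know of no better published bound for arbitrary families.

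Faster rates are known under structural assumptions. These include metric entropy bounds \citep{yatracos85,birge83}, sample compression schemes \citep{compression20}, and a known finite dictionary of components \citep{compton26}. We assume no structure of this kind.

Several of our tools have a history. Describing an estimate by a few marked observations and then selecting among all descriptions follows \citet{compression20}. We create synthetic samples by a Poisson form of maximal coupling; \citet{afzali26} use couplings of synthetic samples from a black-box learner to obtain privacy. Our comparison of experiments is a Poisson form of the \emph{less noisy} order of \citet{km77}. Its $\chi^2$ characterization is due to \citet{mp18}, and the proof by replacing one observation at a time is the usual tensorization argument \citep{pw17}. We connect that order to $L^1$ loss through the classical representation of $L^1$ distance as a squared Hilbert distance \citep{dl97}. In the lower bound, the device of a rare region that identifies the whole distribution is taken from \citet{bbkl23}.

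\subsection{Relationship to the Original PMODE}

Here is an informal outline, for weights of constant order. To reach accuracy $\eps$, the hardest estimator needs about $N=\eps^{-q}$ clean observations. A description consisting of $D$ marked points can be found by validation from about $D/\eps^2$ observations. The original argument describes a labeling of all $N$ points, which leads to $n\approx\eps^{-q-2}$.

We describe only the easier components. Given an estimate built from $t/2$ points, a clean sample of size $t$ is obtained by sampling from that estimate and editing about $t^{1-1/s}$ points. Doubling up to $N$ takes about $N^{1-1/s}$ edits. For the hardest component we use a comparison of experiments. The mixture data, with a few more marked points, are shown to be as informative for $L^1$ estimation as a clean sample of size $N$ with a few points added. The number of these points is about $N^{1-1/s}+N(N/n)^\alpha$. Requiring this to be at most $n\eps^2$ gives the exponent $Q$.

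\subsection{The Sharp Heterogeneous Rate}

For $q\ge s\ge1$ and $\alpha\in[1,\infty]$ define
\[
Q(q,s,\alpha)=q+\max\Bigl\{\frac2{\alpha+1},\;2-\frac qs\Bigr\}.
\]
Note that $\max\{q,2\}\le Q\le q+1$. All theorems are proved in Appendix~\ref{appx:proofs}.

\begin{thm}\label{thm:main}
For each $n$ there is a partition rule, depending only on $n$, $V_1,\dots,V_r$ and $I_1,\dots,I_k$, with the following property. Suppose $V_l$ has exponent $q_l$ on $\sP_l$ for each $l\in[r]$, and let
\[
p=\sum_{j=1}^kw_jp_j,\qquad w\in\Delta^k,\quad p_j\in\sP_{\gamma_j},\quad\gamma\in\Gamma.
\]
Let $i$ maximize $q_{\gamma_i}$, and put $q=q_{\gamma_i}$ and $s=\max_{j\ne i}q_{\gamma_j}$. If component $i$ has overlap of order $\alpha$ with constant $K$, then
\[
\E\|\hat p-p\|_1\in\tO\bigl(n^{-1/Q(q,s,\alpha)}\bigr).
\]
The implied constants depend only on $k,r,\alpha,K$, the $q_l$ and the constants in \eqref{eqn:rate}.
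\end{thm}

Since $\alpha=1$ is always allowed, this improves the earlier exponent with no added assumption. Moreover, only the families actually present in $p$ affect the exponent. Table~\ref{tab:rates} lists the main regimes. The next theorem shows that the whole formula is optimal.

\begin{thm}\label{thm:lower}
Let $q\ge s\ge1$, $\alpha\in[1,\infty]$ and $d\ge1$. There are families $\sP_1,\sP_2$ on $[0,1]^d$ admitting estimators with exponents $q$ and $s$, and constants $K,c>0$, with the following properties. Every $p=(p_1+p_2)/2$ with $p_1\in\sP_1$ and $p_2\in\sP_2$ satisfies \eqref{eqn:overlap} with $i=1$. For every $n\ge2$ and every estimator $\tilde p$, possibly randomized and not necessarily of PMODE form,
\[
\sup_{p_1\in\sP_1,\;p_2\in\sP_2}\E\|\tilde p-p\|_1\ge c\,(n\log^2n)^{-1/Q(q,s,\alpha)}.
\]
\end{thm}

The same bound holds for $k>2$, since further components can be given weight zero.

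\begin{table}[ht]
\centering
\caption{The optimal exponent $Q$ in the rate $n^{-1/Q}$. The previous general bound is $q+2$ in every row.}
\label{tab:rates}
\begin{tabular}{lll}
\toprule
Regime & $Q$ & Source of the loss\\
\midrule
$\alpha=\infty$ and $q\ge2s$ & $q$ & none\\
$\alpha=\infty$ and $q<2s$ & $q+2-q/s$ & cancellation\\
$\alpha<\infty$ and $q\ge2s$ & $q+2/(\alpha+1)$ & masking\\
$\alpha=1$ or $q=s$ & $q+1$ & one of the two at full strength\\
\bottomrule
\end{tabular}
\end{table}

\subsection{An Oracle Inequality}

Theorem~\ref{thm:main} follows from a bound that makes no assumption on the components. Let $\PP(u)$ denote the Poisson point process with intensity function $u$. When such a process is passed to an estimator, its points are listed in uniformly random order. For $\gamma\in\Gamma$ and a decomposition $p=\sum_jw_jp_j$, define
\[
\rho_j(t)=w_j\,\E\bigl\|V_{\gamma_j}\bigl(\PP(tw_jp_j)\bigr)-p_j\bigr\|_1,
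\qquad
\Rlab=\E\|\psi(\sX_n;\gamma,Y)-p\|_1,
\]
where $Y$ is the vector of true labels. Let $n_0=\lfloor n/(2k+8)\rfloor$, and let $\sT$ consist of the numbers $1,2,4,\dots$ that are at most $n_0/2$.

\begin{thm}\label{thm:oracle}
Suppose $n_0\ge2$. There is a partition rule, depending only on $n$, the $V_l$ and the $I_j$, such that for all densities $p_1,\dots,p_k$, all $w\in\Delta^k$, $\gamma\in\Gamma$ and $i\in[k]$, and all $N\le M$ in $\sT$,
\[
\E\|\hat p-p\|_1\le\Rlab+72\Bigl(\rho_i(N)+\sum_{j\ne i}\rho_j(M)\Bigr)+C\sqrt{\frac{(1+D)\log n}{n}}.
\]
Here $C$ depends only on $k$ and $r$, and
\begin{equation}\label{eqn:D}
D=\sum_{j\ne i}\ \sum_{t\in\sT,\,t\le M}t\rho_j(t)\;+\;N\int\Bigl(\frac{2N}{n_0}\,p-w_ip_i\Bigr)_+ .
\end{equation}
\end{thm}

The two terms of $D$ account for cancellation and masking. The risk of the $i$th estimator appears in neither.

\subsection{Variants}

The conventions above can be relaxed in three ways. First, Theorem~\ref{thm:oracle} involves the estimators' risks only at the true components. Theorem~\ref{thm:main} therefore remains valid when the constant in \eqref{eqn:rate} depends on the density, with constants depending on the target.

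Second, suppose that $V$ attains its rate only with probability $2/3$. The standard median argument restores \eqref{eqn:rate}: run $V$ on $O(\log m)$ disjoint blocks and keep the output whose median distance to the outputs is smallest. The result is still an output of $V$.

Third, randomization can be removed. Apply the rule to the first $\lceil n/2\rceil$ observations. The ranks of the first coordinates of the others form an independent uniform permutation, which simulates the choice of $(\gamma,y)$ to within total variation distance $r^kk^n/\lfloor n/2\rfloor!=o(1/n)$.

\section{Application: One Nonparametric Component Among Parametric Ones}

\subsection{Mixtures with No Loss in Rate}

Many heterogeneous models pair one flexible component with several simple ones. In that setting the labels often have no effect on the rate.

\begin{cor}\label{cor:free}
Let $\sP_1,\dots,\sP_k$ be families on $[0,1]^d$. Suppose the densities in $\sP_1$ are uniformly bounded away from zero and admit an estimator with exponent $q\ge4$. Suppose each other family is uniformly bounded above and admits an estimator with exponent $2$. Then PMODE estimates every mixture $\sum_jw_jp_j$ with $p_j\in\sP_j$ at rate $\tO(n^{-1/q})$. If $n^{-1/q}$ is the minimax rate of $\sP_1$ up to logarithms, then it is also the minimax rate of the mixture model up to logarithms.
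\end{cor}

The upper bound is Theorem~\ref{thm:main} with $s=2$ and $\alpha=\infty$. The lower bound holds because the mixture model contains $\sP_1$.

For an example, let $\sP_1$ consist of the densities $\frac12+\ind_G$, where $G\subset[0,1]^d$ is convex with volume $1/2$. Its $L^1$ metric entropy is $O(\eps^{-(d-1)/2})$ \citep{bronshtein76}. On this family squared Hellinger distance is a constant multiple of $L^1$ distance. Selection from a Hellinger net \citep{birge83} thus has $L^1$ risk $O(\eps+\eps^{-(d-1)/2}/n)$, which gives exponent $q=(d+1)/2$. Now add bounded parametric components. The bound of \citet{pmode} is $\tO(n^{-2/(d+5)})$, and selection from an $L^1$ net of the mixture model \citep{yatracos85} guarantees $\tO(n^{-2/(d+3)})$. For $d\ge7$, Corollary~\ref{cor:free} gives $\tO(n^{-2/(d+1)})$.

\subsection{Discussion}

Partitioning the data and fitting each block separately is enough for the optimal rate, provided the partition is chosen well. Theorem~\ref{thm:lower} is a worst-case statement over families with given $(q,s,\alpha)$, so particular families may be mixed at a lower price. We have treated $k$ as fixed and have not optimized logarithmic factors. The main open problem is to find explicit partition rules, and for useful families efficient ones, that attain these rates.

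\begin{thebibliography}{99}

\bibitem[Afzali et~al.(2026)]{afzali26}
M.~Afzali, H.~Ashtiani, A.~Bie, G.~Kamath, P.~Liu, A.~Mouzakis, and V.~Singhal.
Actually, all learnable distribution classes are privately learnable. arXiv:2610.28878, 2026.

\bibitem[Ashtiani et~al.(2018)]{abm18}
H.~Ashtiani, S.~Ben-David, and A.~Mehrabian.
Sample-efficient learning of mixtures. In \emph{AAAI}, 2018. arXiv:1706.01596.

\bibitem[Ashtiani et~al.(2020)]{compression20}
H.~Ashtiani, S.~Ben-David, N.~Harvey, C.~Liaw, A.~Mehrabian, and Y.~Plan.
Near-optimal sample complexity bounds for robust learning of Gaussian mixtures via compression schemes. \emph{Journal of the ACM}, 67(6), 2020.

\bibitem[Ben-David et~al.(2023)]{bbkl23}
S.~Ben-David, A.~Bie, G.~Kamath, and T.~Lechner.
Distribution learnability and robustness. In \emph{NeurIPS}, 2023.

\bibitem[Birg\'e(1983)]{birge83}
L.~Birg\'e.
Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z.\ Wahrsch.\ verw.\ Gebiete}, 65, 1983.

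\bibitem[Bronshtein(1976)]{bronshtein76}
E.~M. Bronshtein.
$\eps$-entropy of convex sets and functions. \emph{Siberian Mathematical Journal}, 17, 1976.

\bibitem[Compton et~al.(2026)]{compton26}
S.~Compton, G.~Lugosi, J.~Mourtada, J.~Qian, and N.~Zhivotovskiy.
Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142, 2026.

\bibitem[Devroye and Lugosi(2001)]{dl01}
L.~Devroye and G.~Lugosi.
\emph{Combinatorial Methods in Density Estimation}. Springer, 2001.

\bibitem[Deza and Laurent(1997)]{dl97}
M.~Deza and M.~Laurent.
\emph{Geometry of Cuts and Metrics}. Springer, 1997.

\bibitem[K\"orner and Marton(1977)]{km77}
J.~K\"orner and K.~Marton.
Comparison of two noisy channels. In \emph{Topics in Information Theory}. North-Holland, 1977.

\bibitem[Le~Cam(1986)]{lecam86}
L.~Le~Cam.
\emph{Asymptotic Methods in Statistical Decision Theory}. Springer, 1986.

\bibitem[Makur and Polyanskiy(2018)]{mp18}
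A.~Makur and Y.~Polyanskiy.
Comparison of channels: criteria for domination by a symmetric channel. \emph{IEEE Transactions on Information Theory}, 64(8), 2018. arXiv:1609.06877.

\bibitem[Polyanskiy and Wu(2017)]{pw17}
Y.~Polyanskiy and Y.~Wu.
Strong data-processing inequalities for channels and Bayesian networks. In \emph{Convexity and Concentration}. Springer, 2017.

\bibitem[Tsybakov(2009)]{tsybakov09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vandermeulen(2025)]{pmode}
R.~A. Vandermeulen.
PMODE: Theoretically grounded and modular mixture modeling. arXiv:2508.21396, 2025.

\bibitem[Yatracos(1985)]{yatracos85}
Y.~G. Yatracos.
Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \emph{Annals of Statistics}, 13(2), 1985.

\end{thebibliography}

\appendix
\section{Proofs}\label{appx:proofs}

We first prove the oracle inequality, then derive Theorem~\ref{thm:main} from it, and finish with the lower bound. Throughout, $0/0=0$.

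\subsection{Proof of Theorem~\ref{thm:oracle}}

Let $\Theta$ be the set of all tuples $\theta=(\gamma,w,p_1,\dots,p_k,i,N,M)$ allowed in the theorem, and let $p_\theta=\sum_jw_jp_j$. Draw $\theta$ from a prior with finite support. The \emph{spread} of an observation $O$ is
\[
S(O)=\E\|p_\theta-p_{\theta'}\|_1,
\]
where, given $O$, the parameter $\theta'$ is an independent draw from the posterior. Jensen's inequality and the triangle inequality give
\begin{equation}\label{eqn:spread-risk}
\E\bigl\|\E[p_\theta\mid O]-p_\theta\bigr\|_1\le S(O)\le2\,\E\|g-p_\theta\|_1
\end{equation}
for every integrable function $g$ computed from $O$ and independent randomness. For $a,b\ge0$ we have $|a-b|=\int_0^\infty(\ind\{a>z\}-\ind\{b>z\})^2dz$. Hence
\begin{equation}\label{eqn:spread-var}
S(O)=2\int_{\R^d}\int_0^\infty\E\Var\bigl(\ind\{p_\theta(x)>z\}\mid O\bigr)\,dz\,dx.
\end{equation}
In particular, $S(O)\le S(O')$ if $O'$ is a function of $O$. Adjoining independent randomness to $O$ does not change its spread.

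We need four lemmas. The first is a weighted form of the minimum distance estimate \citep[Chapter~6]{dl01}.

\begin{lemma}\label{lem:select}
Given a finite list of densities $f_1,f_2,\dots$ and $m$ i.i.d.\ observations from a density $p$, one can select $\hat f$ from the list so that, for every $l$,
\[
\E\|\hat f-p\|_1\le3\|f_l-p\|_1+17\sqrt{\log(2l)/m}.
\]
\end{lemma}

\begin{proof}
Let $P$ and $F_l$ be the measures with densities $p$ and $f_l$, and let $P_m$ be the empirical measure. For $l'<l$ put $B_{ll'}=B_{l'l}=\{f_l>f_{l'}\}$. Define
\[
t_l=\sqrt{2\log(2l)/m},\qquad
\xi=\max_{l'<l}\bigl(|P_m(B_{ll'})-P(B_{ll'})|-t_l\bigr)_+ .
\]
By Hoeffding's inequality, $\xi>z$ has probability at most $\sum_l2l(2l)^{-4}e^{-2mz^2}\le e^{-2mz^2}$. Thus $\E\xi\le m^{-1/2}$. Let $\hat l$ minimize
\[
T(l)=t_l+\max_{l'\ne l}\bigl(|F_l(B_{ll'})-P_m(B_{ll'})|-t_{l'}\bigr)_+ .
\]
We have $T(l)\le\frac12\|f_l-p\|_1+2t_l+\xi$. For $l\ne\hat l$,
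\[
\tfrac12\|f_l-f_{\hat l}\|_1=|F_l(B_{l\hat l})-F_{\hat l}(B_{l\hat l})|\le T(l)+T(\hat l)\le2T(l).
\]
So $\|f_{\hat l}-p\|_1\le3\|f_l-p\|_1+8t_l+4\xi$ for every $l$, and we take expectations.
\end{proof}

A \emph{hint} for $O$ is a random variable $H$, which may depend on $\theta$, with values in a finite set determined by $O$. It has \emph{cost} at most $b(\theta)$ if there is a probability mass function $\lambda(\cdot\mid O)$ on that set, not depending on $\theta$, such that
\[
\E[-\log\lambda(H\mid O)\mid\theta]\le b(\theta).
\]
When a hint is revealed in pieces, the mass functions multiply and the costs add. Most of our pieces are subsets $B$ of an already visible finite set $U$, called the \emph{pool}. For these we use $\lambda(B)=n^{-|B|}(1-1/n)^{|U|-|B|}$, which satisfies
\begin{equation}\label{eqn:subset}
-\log\lambda(B)\le|B|\log n+2|U|/n.
\end{equation}

\begin{lemma}\label{lem:hint}
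Let $H$ be a hint for $O$ with cost at most $b(\theta)$. Let $\sX'$ consist of $m$ i.i.d.\ observations from $p_\theta$, independent of $(O,H)$ given $\theta$. Then
\[
S(O,\sX')\le6\,S(O,H)+34\,\E\sqrt{(1+b(\theta))/m}.
\]
\end{lemma}

\begin{proof}
List the possible hints $h_1,h_2,\dots$ in decreasing order of $\lambda(\cdot\mid O)$. The position $L$ of $H$ in this list is at most $1/\lambda(H\mid O)$. Let $f_l=\E[p_\theta\mid O,H=h_l]$, using an arbitrary density if $h_l$ has conditional probability zero. The list $f_1,f_2,\dots$ is a function of $O$. Apply Lemma~\ref{lem:select} conditionally on $(\theta,O,H)$, with $l=L$. By the left side of \eqref{eqn:spread-risk}, the selected density has risk at most $3S(O,H)+17\,\E\sqrt{\log(2L)/m}$. Now use Jensen's inequality conditionally on $\theta$, followed by the right side of \eqref{eqn:spread-risk}.
\end{proof}

The next lemma compares Poisson experiments. Let $\Theta_0\subset\Theta$ be finite, and let $(u_\theta)_{\theta\in\Theta_0}$ be nonnegative integrable functions on $\R^d$ or on two disjoint copies of $\R^d$. For a prior $\pi$ on $\Theta_0$ and $\phi:\Theta_0\to[0,1]$, put
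\[
J_{\pi,\phi}(u)=\int\frac{\Cov_\pi(\phi(\theta),u_\theta(x))^2}{\E_\pi u_\theta(x)}\,dx.
\]

\begin{lemma}\label{lem:compare}
If $J_{\pi,\phi}(u)\ge J_{\pi,\phi}(v)$ for all $\pi$ and $\phi$, then $S(\PP(u_\theta))\le S(\PP(v_\theta))$ under every prior on $\Theta_0$.
\end{lemma}

\begin{proof}
Fix $\phi$ and write $\mmse_\pi(O)=\E\Var(\phi(\theta)\mid O)$. We claim that, as $L\to\infty$,
\begin{equation}\label{eqn:slice}
\mmse_\pi\bigl(\PP(u_\theta/L)\bigr)=\Var_\pi(\phi)-J_{\pi,\phi}(u)/L+O(L^{-2})
\end{equation}
uniformly in $\pi$. Let $B$ be empty with probability $1-\|u_\theta\|_1/L$, and otherwise a single point with density proportional to $u_\theta$. Given $\theta$, the laws of $B$ and $\PP(u_\theta/L)$ are within $\|u_\theta\|_1^2/L^2$ in total variation. Since $\mmse_\pi$ is the minimum of an expected loss with values in $[0,1]$, passing to $B$ changes it by $O(L^{-2})$. Bayes' formula gives
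\[
\Var\bigl(\E[\phi\mid B]\bigr)=\frac{J_{\pi,\phi}(u)}{L}+\frac{\Cov_\pi(\phi,\|u_\theta\|_1)^2}{L^2\,(1-\E_\pi\|u_\theta\|_1/L)}.
\]
This proves \eqref{eqn:slice}, with a constant depending only on $\max_\theta\|u_\theta\|_1$. The same expansion holds for $v$.

Let $O_l$ consist of $l$ copies of $\PP(u_\theta/L)$ and $L-l$ copies of $\PP(v_\theta/L)$, all independent given $\theta$. Condition on the $L-1$ copies shared by $O_l$ and $O_{l+1}$, and apply \eqref{eqn:slice} and the hypothesis to the resulting posterior. This gives $\mmse_\pi(O_{l+1})\le\mmse_\pi(O_l)+O(L^{-2})$. Summing over $l$, we get $\mmse_\pi(O_L)\le\mmse_\pi(O_0)+O(1/L)$.

The observation $O_L$ is $\PP(u_\theta)$ with an independent uniform mark in $[L]$ attached to each point, so it has the same posterior as $\PP(u_\theta)$. The same holds for $O_0$ and $\PP(v_\theta)$. Let $L\to\infty$ and use \eqref{eqn:spread-var}.
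\end{proof}

The last lemma removes the prior, by the compactness argument customary in decision theory \citep{lecam86}.

\begin{lemma}\label{lem:minimax}
Let $\beta:\Theta\to[0,\infty)$ satisfy $S(\sX_n)\le\E\beta(\theta)$ under every finitely supported prior. Then there is a partition rule with $\E_\theta\|\hat p-p_\theta\|_1\le\Rlab(\theta)+\beta(\theta)$ for all $\theta\in\Theta$.
\end{lemma}

\begin{proof}
Fix a finitely supported prior and run Algorithm~\ref{alg:post}. The triple $(\theta',\sX_n,Y')$ has the same law as $(\theta,\sX_n,Y)$. The output is therefore at expected distance $\E\Rlab(\theta)$ from $p_{\theta'}$, and its average risk is at most
\begin{equation}\label{eqn:bayes}
\E\Rlab(\theta)+S(\sX_n)\le\E[\Rlab(\theta)+\beta(\theta)].
\end{equation}

Identify a partition rule with its selection probabilities $(\chi_a)_{a\in\Gamma\times[k]^n}$. These are finitely many nonnegative elements of $L^\infty(\R^{dn})$ summing to one, so the set of rules is convex and weak$^*$ compact. The excess risk
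\[
\Delta_\theta(\chi)=\sum_a\int\chi_a(x)\,\|\psi(x;a)-p_\theta\|_1\,p_\theta^{\otimes n}(x)\,dx-\Rlab(\theta)-\beta(\theta)
\]
is affine and weak$^*$ continuous in $\chi$. For finite $\Theta_0$, the vectors $(\Delta_\theta(\chi))_{\theta\in\Theta_0}$ thus form a compact convex set. If this set missed the nonpositive orthant, a separating hyperplane would give a prior on $\Theta_0$ under which every rule has positive average excess risk. That contradicts \eqref{eqn:bayes}. So the closed sets $\{\chi:\Delta_\theta(\chi)\le0\}$ have the finite intersection property, and by compactness they have a common element.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
Fix a finitely supported prior and write $p=p_\theta$. We bound $S(\sX_n)$ and apply Lemma~\ref{lem:minimax}. Constants $C$ depend only on $k$ and $r$.

\medskip\noindent\textbf{Step 1: Splitting the data.}\smallskip

Consider the following batches, independent given $\theta$:
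\[
\sX_{j,t}\sim\PP(tp)\quad(j\in[k],\ t\in\sT),\qquad
\sX_\circ\sim\PP(2n_0p),\qquad\sX_\bullet\sim\PP(n_0p),
\]
together with i.i.d.\ samples $\sX'$ and $\sX''$ from $p$, each of size $n_0$. Let $O$ consist of all batches except $\sX''$, along with a supply of independent uniform seeds.

The batch sizes are independent of $\theta$. The total size of the Poisson batches is Poisson with mean at most $(k+3)n_0$, so it exceeds $(2k+6)n_0$ with probability at most $e^{-n_0}$. Otherwise all the batches can be cut from $\sX_n$. Conditioning on the sizes, and bounding the spread by $2$ in the exceptional case, we obtain
\begin{equation}\label{eqn:step1}
S(\sX_n)\le S(O,\sX'')+2e^{-n_0}.
\end{equation}

\medskip\noindent\textbf{Step 2: Describing the other components.}\smallskip

We build a hint $H_1$ for $O$ in pieces. Simulated processes and random orderings use fresh seeds from $O$. The coins that select points use separate randomness, which is not part of $O$.

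The first piece is $\tau=(\gamma,i,N,M,\hat w)$, where $\hat w_j=\lfloor nw_j\rfloor/n$. It takes at most $r^kkn^2(n+1)^k$ values, so it costs at most $C\log n$.

For each $j\ne i$, start from $\hat u_{j,1/2}=0$ and do the following for $t=1,2,4,\dots,M$.
\begin{itemize}
\item Simulate $\PP(t\hat u_{j,t/2})$. Delete each point independently with probability $(\hat u_{j,t/2}-w_jp_j)_+/\hat u_{j,t/2}$, evaluated at that point.
\item Insert each point of $\sX_{j,t}$ independently with probability $(w_jp_j-\hat u_{j,t/2})_+/p$.
\item Append the deleted and inserted subsets to the hint. Let $\hat u_{j,t}$ be $\hat w_j$ times the output of $V_{\gamma_j}$ on the edited process.
\end{itemize}
Given $\theta$ and the earlier rounds, the edited process is Poisson with intensity
\[
t\min\{\hat u_{j,t/2},w_jp_j\}+t(w_jp_j-\hat u_{j,t/2})_+=tw_jp_j,
\]
and the expected number of edits is $t\|\hat u_{j,t/2}-w_jp_j\|_1$. It follows that
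\begin{equation}\label{eqn:uj}
\E\bigl[\|\hat u_{j,t}-w_jp_j\|_1\mid\theta\bigr]\le\rho_j(t)+1/n.
\end{equation}
Given $\theta$, the expected total number of edits is therefore at most
\[
\sum_{j\ne i}\Bigl(1+\sum_{t\in\sT,\,t\le M/2}2t\bigl(\rho_j(t)+1/n\bigr)\Bigr)\le2k+2D.
\]

\medskip\noindent\textbf{Step 3: Sampling the residual.}\smallskip

Put
\[
u=w_ip_i,\qquad\nu=p-u,\qquad\hat\nu=\sum_{j\ne i}\hat u_{j,M},\qquad\kappa=2N/n_0\le1,\qquad\delta=(\kappa p-u)_+,
\]
and define
\[
\eta=2(\hat\nu-\nu)_++\delta,\qquad v=u+|\hat\nu-\nu|+\delta.
\]
These functions satisfy
\begin{equation}\label{eqn:key}
v=p-\hat\nu+\eta,\qquad v\ge\kappa p,\qquad v\ge\eta/2,\qquad v\ge u.
\end{equation}
By \eqref{eqn:uj}, \eqref{eqn:D} and $N\le M$,
\begin{equation}\label{eqn:mass}
N\,\E\bigl[\|v-u\|_1\mid\theta\bigr]\le k+D.
\end{equation}

Simulate $\PP(8N\hat\nu)$ and keep each point with probability $(\hat\nu-\nu)_+/\hat\nu$. Keep each point of $\sX_\circ$ with probability $\kappa\delta/p\le1$. The two kept subsets complete the hint $H_1$. Given $(\theta,\hat\nu)$, their union $W$ has law $\PP(4N\eta)$. Since $\eta\le2(v-u)$, we have $\E[|W|\mid\theta]\le8(k+D)$.

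Every pool used in Steps 2 and 3 is a function of $O$ and the earlier pieces of the hint. Given $\theta$, the pools have total expected size at most $(2k+6)n_0\le n$. By \eqref{eqn:subset}, $H_1$ costs at most $C(1+D)\log n$. The variables $\tau,\hat\nu,W$ are functions of $(O,H_1)$. Lemma~\ref{lem:hint} and monotonicity of the spread now give
\begin{equation}\label{eqn:step3}
S(O,\sX'')\le6\,S(\tau,\hat\nu,\sX',\sX_\bullet,W)+C\,\E\sqrt{(1+D)\log n/n}.
\end{equation}

\medskip\noindent\textbf{Step 4: Passing to a nearly clean sample.}\smallskip

Given $(\theta,\hat\nu)$, let $Z\sim\PP(Nv)$ be independent of everything else. We claim that
\begin{equation}\label{eqn:step4}
S(\tau,\hat\nu,\sX',\sX_\bullet,W)\le S(\tau,\hat\nu,\sX',Z).
\end{equation}
Condition on $(\tau,\hat\nu,\sX')$, and let $\Theta_0$ be the support of the resulting posterior. Now $N$, $\kappa$ and $\hat\nu$ are fixed, while $p,\eta,v$ are functions of $\theta\in\Theta_0$. The batches $\sX_\bullet$ and $\sX'$ were not used in Steps 2 and 3. So, given $\theta$, the pair $(\sX_\bullet,W)$ is a Poisson process on two copies of $\R^d$, with intensity $n_0p$ on one and $4N\eta$ on the other.

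Take any prior $\pi$ on $\Theta_0$ and any $\phi:\Theta_0\to[0,1]$. By \eqref{eqn:key}, at each $x$ we have $\Cov_\pi(\phi,v)=\Cov_\pi(\phi,p)+\Cov_\pi(\phi,\eta)$, and hence
\[
N\frac{\Cov_\pi(\phi,v)^2}{\E_\pi v}
\le\frac{2N}{\kappa}\,\frac{\Cov_\pi(\phi,p)^2}{\E_\pi p}+4N\,\frac{\Cov_\pi(\phi,\eta)^2}{\E_\pi\eta}.
\]
As $2N/\kappa=n_0$, integration gives $J_{\pi,\phi}(Nv)\le J_{\pi,\phi}(n_0p)+J_{\pi,\phi}(4N\eta)$. Apply Lemma~\ref{lem:compare} and average over $(\tau,\hat\nu,\sX')$ to obtain \eqref{eqn:step4}.

\medskip\noindent\textbf{Step 5: Removing the extra points.}\smallskip

Let $H_2\subseteq Z$ contain each point independently with probability $1-u/v$. By \eqref{eqn:mass}, $\E[|H_2|\mid\theta]\le k+D$. Also $\E[|Z|\mid\theta]\le4N\le n$. Thus $H_2$ is a hint for $(\tau,\hat\nu,Z)$ with cost at most $C(1+D)\log n$, and Lemma~\ref{lem:hint} gives
\begin{equation}\label{eqn:step5}
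S(\tau,\hat\nu,\sX',Z)\le6\,S(\tau,\hat\nu,Z,H_2)+C\,\E\sqrt{(1+D)\log n/n}.
\end{equation}
Given $\theta$, the process $Z\setminus H_2$ has law $\PP(Nw_ip_i)$. Use $g=\hat w_iV_{\gamma_i}(Z\setminus H_2)+\hat\nu$ in \eqref{eqn:spread-risk}. Together with \eqref{eqn:uj}, this yields
\[
S(\tau,\hat\nu,Z,H_2)\le2\,\E\Bigl[\rho_i(N)+\sum_{j\ne i}\rho_j(M)+\frac kn\Bigr].
\]
Combining this with \eqref{eqn:step1}, \eqref{eqn:step3}, \eqref{eqn:step4} and \eqref{eqn:step5}, we find $S(\sX_n)\le\E\beta(\theta)$, where
\[
\beta(\theta)=72\Bigl(\rho_i(N)+\sum_{j\ne i}\rho_j(M)\Bigr)+C\sqrt{(1+D)\log n/n}.
\]
The function $\beta$ does not depend on the prior, so Lemma~\ref{lem:minimax} completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
We use the rule of Theorem~\ref{thm:oracle}. Since the loss is at most $2$, we may assume that $n$ is large. Write $\lesssim$ for inequality up to constants and powers of $\log n$. Put
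\[
Q=Q(q,s,\alpha),\qquad\eps=n^{-1/Q},\qquad\Lambda=n\eps^2=\eps^{2-Q}\ge1.
\]
It is enough to choose $N\le M$ in $\sT$ so that $D\lesssim\Lambda$ and the other terms in Theorem~\ref{thm:oracle} are $\lesssim\eps$.

\medskip\noindent\textbf{Step 1: Risks with known labels.}\smallskip

Let $w_j>0$ and $1\le t\le n$. If $m$ is Poisson with mean $tw_j$, then $\E(m+1)^{-1}\le1/(tw_j)$ and $P(m>3n)\le e^{-n}$. By \eqref{eqn:rate} and Jensen's inequality,
\begin{equation}\label{eqn:rho}
\rho_j(t)\lesssim w_j(tw_j)^{-1/q_{\gamma_j}}\le t^{-1/q_{\gamma_j}}.
\end{equation}
If $w_j=0$ then $\rho_j=0$. The number $n_j$ of observations with true label $j$ is binomial and satisfies $\E(n_j+1)^{-1}\le1/(nw_j)$. Also $\sum_j\E|n_j/n-w_j|\le\sqrt{k/n}$. Hence $\Rlab\lesssim n^{-1/2}+n^{-1/q}\lesssim\eps$.

\medskip\noindent\textbf{Step 2: The cancellation term.}\smallskip

Let $c=n_0/(2Kn)$, which is at most $1$ and bounded away from zero. Let $M$ be the largest power of two not exceeding $c\eps^{-q}$. Since $\eps^{-q}\le n$, we have $M\in\sT$. For $j\ne i$, \eqref{eqn:rho} gives $\rho_j(M)\lesssim M^{-1/s}\le M^{-1/q}\lesssim\eps$, and
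\[
\sum_{t\in\sT,\,t\le M}t\rho_j(t)\lesssim M^{1-1/s}\le\eps^{-q+q/s}\le\Lambda.
\]
The last inequality is the condition $Q\ge q+2-q/s$.

\medskip\noindent\textbf{Step 3: The masking term.}\smallskip

If $w_i\le\eps$, take $N=1$. Then $\rho_i(N)\le2\eps$, and the last term of \eqref{eqn:D} is at most $1$.

Otherwise put $\zeta=w_i/\eps\in(1,1/\eps]$, so that $1/\eps\le\zeta^q/w_i\le\eps^{-q}$. Let $N$ be the largest power of two not exceeding $c\zeta^q/w_i$. Then $1\le N\le M$, and \eqref{eqn:rho} gives $\rho_i(N)\lesssim w_i/\zeta=\eps$. With $\kappa=2N/n_0$ we have
\begin{equation}\label{eqn:mask}
Nw_i\le\zeta^q,\qquad
\frac{K\kappa}{w_i}\le\frac{\zeta^q}{nw_i^2}=\frac{\zeta^{q-2}}{\Lambda},\qquad
\zeta^{\,q-2+2/(\alpha+1)}\le\zeta^{Q-2}\le\Lambda.
\end{equation}
The third statement uses $Q\ge q+2/(\alpha+1)$ and $Q\ge2$.

If $\alpha=\infty$, then \eqref{eqn:mask} gives $K\kappa\le w_i$. So $\kappa p\le w_ip_i$, and the last term of \eqref{eqn:D} vanishes. If $\alpha<\infty$, we use $(a-b)_+\le a^\alpha b^{1-\alpha}$ with \eqref{eqn:overlap} and \eqref{eqn:mask} to get
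\[
N\int(\kappa p-w_ip_i)_+\le Nw_i\Bigl(\frac{K\kappa}{w_i}\Bigr)^\alpha
\le\Lambda\Bigl(\frac{\zeta^{\,q-2+2/(\alpha+1)}}{\Lambda}\Bigr)^{\alpha+1}\le\Lambda.
\]
In every case $D\lesssim\Lambda$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
We work on $\{1,2\}\times(0,1]^2$ with its uniform probability measure, and write points as $(z,x,y)$. Up to null sets this measure space is isomorphic to $[0,1]^d$, so the construction transfers to any dimension. Constants below depend only on $q,s,\alpha$.

\medskip\noindent\textbf{Step 1: Constructing the families.}\smallskip

For each level $\ell\ge1$ put
\[
\eps=2^{-\ell},\qquad m=\lceil\eps^{2-Q}\rceil,\qquad a=\eps^{q+2-Q},
\]
suppressing the dependence on $\ell$. Since $\max\{q,2\}\le Q\le q+1$,
\begin{equation}\label{eqn:params}
\eps^2\le a\le\eps,\qquad a/m\ge\eps^q/2,\qquad\eps^2/m\le\eps^Q.
\end{equation}
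Let $R_\ell(y)=(-1)^{\lceil2^\ell y\rceil}$. These functions have mean zero and are orthonormal. For $\sigma\in\{-1,1\}^m$ define
\[
F_{\ell,\sigma}=\ind\{z=1\}\,\sigma_{\lceil mx\rceil}R_\ell(y),\qquad
G_{\ell,\sigma}=\ind\{z=2,\ x\le a\}\,\sigma_{\lceil mx/a\rceil}R_\ell(y).
\]
Let $\sP_1$ consist of the densities
\[
f_{\ell,\sigma}=1+\tfrac\eps2F_{\ell,\sigma}+\tfrac12G_{\ell,\sigma}
\]
over all $\ell$ and $\sigma$. Their values lie in $[1/2,3/2]$. Each displays $\sigma$ weakly on a large region and strongly on a small one. The second family hides the strong copy, in one of two ways.
\begin{itemize}
\item \emph{Cancellation.} If $Q=q+2-q/s$, then $a=\eps^{q/s}$. Let $\sP_2$ consist of all $g_{\ell,\sigma}=1-\frac12G_{\ell,\sigma}$.
\item \emph{Masking.} Otherwise $Q=q+2/(\alpha+1)$, and $a^{1+1/\alpha}=\eps^2$. Let $\sP_2=\{g\}$. Here $g=1$ if $\alpha=\infty$, and $g$ is the density proportional to $x^{-1/\alpha}\log^{-2}(e/x)$ if $\alpha<\infty$.
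\end{itemize}
In both cases $\sP_2$ is bounded in $L^\alpha$. Since $1/2\le f_{\ell,\sigma}\le3/2$, condition \eqref{eqn:overlap} holds with $i=1$ and a single constant $K$.

\medskip\noindent\textbf{Step 2: Estimating a single component.}\smallskip

Suppose we have $t\ge3$ observations from $f_{\ell^*,\sigma}$. Examine the levels $\ell$ with $\eps^q\ge C_0\log t/t$, where $C_0\ge1$ is a large constant. There are at most $\log_2t$ of them, and each has $m\le2t$ by \eqref{eqn:params}. For such a level and $j\in[m]$, let $T_{\ell,j}$ be the sample mean of
\[
\ind\{z=2,\ (j-1)a/m<x\le ja/m\}\,R_\ell(y).
\]
This function is bounded by $1$ and has second moment $a/(2m)$. Its mean is $\sigma_ja/(4m)$ if $\ell=\ell^*$, and zero otherwise. By Bernstein's inequality and \eqref{eqn:params},
\[
P\bigl(|T_{\ell,j}-\E T_{\ell,j}|\ge a/(8m)\bigr)\le2e^{-cta/m}\le2t^{-4}
\]
once $C_0$ is large. With probability $1-O(1/t)$, none of these deviations occurs.

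Return $f_{\ell,\hat\sigma}$ for the first examined level at which every $|T_{\ell,j}|$ exceeds $a/(8m)$, where $\hat\sigma_j$ is the sign of $T_{\ell,j}$. If there is no such level, or if $t<3$, return the density $1$. On the event above, the output is exact if $\ell^*$ is examined. If it is not, the output is $1$ and the error is at most $2^{-\ell^*}\le(C_0\log t/t)^{1/q}$. So this estimator has exponent $q$ on $\sP_1$.

In the cancellation case, the same procedure with signs reversed estimates $g_{\ell^*,\sigma}$. When $\ell^*$ is not examined, its error is at most $2^{-\ell^*q/s}\le(C_0\log t/t)^{1/s}$, so it has exponent $s$. In the masking case $\sP_2$ is a singleton and is estimated without error.

\medskip\noindent\textbf{Step 3: Bounding the mixture risk from below.}\smallskip

Fix a level $\ell$. Let $p_\sigma=(f_{\ell,\sigma}+g_{\ell,\sigma})/2$ in the cancellation case, and $p_\sigma=(f_{\ell,\sigma}+g)/2$ in the masking case. In both cases $p_\sigma\ge1/4$. Let $\sigma$ and $\sigma'$ differ in one coordinate.

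On $\{z=1\}$, the densities $p_\sigma$ and $p_{\sigma'}$ differ by $\eps/2$ on a set of measure $1/(2m)$. This contributes at most $\eps^2/(2m)$ to their $\chi^2$ divergence.

On $\{z=2\}$ they agree in the cancellation case. In the masking case they differ by $1/2$ on a subset of $\{x\le a\}$ of measure $a/(2m)$, where both are at least $ca^{-1/\alpha}\ell^{-2}$. This lower bound is immediate for $\alpha=\infty$. For $\alpha<\infty$ it follows from $\log(e/a)\le3\ell$ and
\[
g(x)/g(a)\ge(a/x)^{1/\alpha}\bigl(1+\log(a/x)\bigr)^{-2}\ge c\qquad(x\le a).
\]
The contribution of $\{z=2\}$ is therefore at most $C\ell^2a^{1+1/\alpha}/m=C\ell^2\eps^2/m$.

By \eqref{eqn:params}, the Kullback--Leibler divergence between $p_\sigma^{\otimes n}$ and $p_{\sigma'}^{\otimes n}$ is at most $Cn\ell^2\eps^Q$. Choose the first level with $\eps\le c_1(n\log^2n)^{-1/Q}$. For a small enough constant $c_1$ the divergence is at most $1/2$ for all $n\ge2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

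Assouad's lemma \citep[Theorem~2.12]{tsybakov09} states that, when all neighboring pairs are this close, every estimator of $\sigma$ has worst-case expected Hamming error at least $m/4$. The region $\{z=1\}$ shows that $\|p_\sigma-p_{\sigma'}\|_1$ is at least $\eps/(4m)$ times the Hamming distance, for all $\sigma,\sigma'$. Replacing $\tilde p$ by a nearest $p_\sigma$ at most doubles its error. Therefore
\[
\max_\sigma\E_\sigma\|\tilde p-p_\sigma\|_1\ge\frac12\cdot\frac{\eps}{4m}\cdot\frac m4=\frac{\eps}{32}\ge\frac{c_1}{64}\,(n\log^2n)^{-1/Q}.\qedhere
\]
\end{proof}

\end{document}
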